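\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bX}{\overline{X}}
\newcommand{\toD}{\overset{\mathcal D}{\longrightarrow}}

\begin{document}

\title[$\beta$-Ensembles with an Arbitrary Weight]{Dimension-Free Concentration for One-Dimensional $\beta$-Ensembles with an Arbitrary Weight}
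\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that Lipschitz linear statistics of a $\beta$-ensemble on the unit circle have bounded variance and Gaussian tails for every $\beta>0$ and every reference measure. The constants depend neither on the measure nor on the number of particles. The bounds hold on all scales, and also for the Stieltjes transform on the real line. As an application, we prove a Central Limit Theorem for $C^2$ potentials whose contact set is the whole circle or an interval of the line. The equilibrium density may vanish at finitely many interior points, and no condition is imposed on the test function at these points.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\beta>0$ and $N\geq 1$. By a \emph{weight} we mean a finite Borel measure $\nu$ on $\T=\R/2\pi\Z$ whose support has at least $N$ points. The $\beta$-ensemble with weight $\nu$ is the system of $N$ particles with joint distribution
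\begin{equation}\label{ens}
\frac{1}{Z_{\beta,N}(\nu)}\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^{\beta}\prod_{j=1}^N d\nu(\theta_j).
\end{equation}
The Lebesgue measure gives the Circular Beta Ensemble ($C\beta E$). We study the linear statistics
\[
X_N(f)=\sum_{j=1}^N f(\theta_j),\qquad \bX_N(f)=X_N(f)-\E X_N(f).
\]

In the $C\beta E$, a smooth linear statistic has fluctuations of order one. The Central Limit Theorem is due to Johansson \cite{J1} in the global regime and to Lambert \cite{La} in the mesoscopic regime. Aguirre, Soshnikov and Sumpter \cite{ASS} and Aguirre and Soshnikov \cite{AS} went on to pair statistics $\sum_{j\neq k}f(L_N(\theta_j-\theta_k))$. The paper \cite{AS} also treats bipartite statistics $\sum_{j,k}f(L_N(\tau_j-\theta_k))$, where $\{\tau_j\}$ is an independent copy, an i.i.d.\ sample, or a lattice. For general $\beta$ these works use the moment bounds of Jiang and Matsumoto \cite{JM}, which come from Jack polynomials and are specific to the Lebesgue weight.

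Other weights appear as soon as one takes the Laplace transform of a bipartite statistic. Given $\{\tau_j\}$, the tilted law of $\{\theta_k\}$ is (\ref{ens}) with a weight that, for $L_N=N$, oscillates on the scale of the particle spacing. This leads to the question we answer here: for which weights do linear statistics have fluctuations of order one?

For $\beta=2$ the answer is all weights, by the Christoffel--Darboux formula (see \cite{PS} and \cite{BD}). For general $\beta$, bounds of order one have been obtained for weights $e^{-\beta NV}$ under assumptions on the potential $V$. Either $V$ is uniformly convex, or it is smooth and has a regular equilibrium measure \cite{J2,BG,Sh,LLW,BMP}. See also \cite{BEY,Pe} for local laws and \cite{DMP} for Freud weights. For a general locally Lipschitz potential, the concentration inequality of Ma\"{\i}da and Maurel-Segala \cite{MM} gives the order $\sqrt{N\log N}$. Recently Zhang \cite{Zh} used Lorentzian polynomials, which restrict one to $\beta\leq2$, to obtain variance bounds for the Gaussian ensemble.

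We show that no assumption on the weight is needed, for any $\beta$. Put
\[
c_\beta=\pi+\frac{2}{\sqrt\beta},\qquad P_a(x)=\frac{1-|a|^2}{|e^{ix}-a|^2},\qquad a\in\D=\{|z|<1\},
\]
and let $\tilde f$ denote the conjugate function of $f$. The main result is the following.

\begin{thm}\label{main}
Let $\beta>0$ and $N\geq1$, and let $\nu$ be any weight.
\begin{itemize}
\item[(i)] For every Lipschitz function $f:\T\to\R$,
\begin{equation}\label{mainbound}
\Var X_N(f)\leq c_\beta^2\|f'\|_\infty^2,\qquad
\E e^{\bX_N(f)}\leq\exp\Big(\tfrac12c_\beta^2\|f'\|_\infty^2\Big).
\end{equation}
\item[(ii)] In (\ref{mainbound}) one may replace $\|f'\|_\infty$ by $\|f'/P_a\|_\infty$, for any $a\in\D$. If $f$ and $\tilde f$ are absolutely continuous, then (\ref{mainbound}) holds with $\|f'\|_\infty$ replaced by $C(\|f'\|_{L^1}+\|\tilde f'\|_{L^1})$, where $C$ is an absolute constant.
\end{itemize}
\end{thm}

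The weight may depend on $N$, and it may be discrete or singular. Part (ii) with $1-|a|=1/L$ gives fluctuations of order one for $\sum_jf(L(\theta_j-\theta))$, where $f$ is Lipschitz with compact support, uniformly in the scale $L$ and the location $\theta$. The constant $c_\beta^2$ is optimal up to an absolute factor. Indeed, $X_N(\cos)$ has limiting variance $1/\beta$ in the $C\beta E$, and variance $1$ for one particle placed at $0$ or $\pi$ with equal probability.

On the real line we obtain the following.

\begin{cor}\label{line}
Let $\nu$ be a measure on $\R$ with at least $N$ points in its support and $\int(1+|x|)^{\beta(N-1)}d\nu<\infty$. Let $x_1,\dots,x_N$ have distribution proportional to $\prod_{j<k}|x_j-x_k|^\beta\prod_j d\nu(x_j)$, and put $m_N(z)=\frac1N\sum_j(x_j-z)^{-1}$. Then for all $z=E+i\eta$ with $\eta>0$, and all $t>0$,
\[
\P\Big(|m_N(z)-\E m_N(z)|\geq\frac{t}{N\eta}\Big)\leq4e^{-t^2/c_\beta^2}.
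\]
\end{cor}

This is the order of fluctuation in the optimal local law of Bourgade, Mody and Pain \cite{BMP} for regular one-cut analytic potentials. Unlike theirs, our estimate is centered at the mean.

Our second theorem concerns the number $\#I$ of particles in an arc $I$. Let $f_{I,\eta}(x)$ be the Poisson integral of $\1_I$ at the point $(1-\eta)e^{ix}$.

\begin{thm}\label{count}
Let $\beta>0$ and $N\geq2$, and let $\nu$ be any weight.
\begin{itemize}
\item[(i)] For all arcs $I$ and $0<\eta\leq1/2$ one has $\Var X_N(f_{I,\eta})\leq Cc_\beta^2\log(2+|I|/\eta)$, with an absolute constant $C$.
\item[(ii)] Suppose that, for some $A\geq1$, all distances between particles are at least $N^{-A}$ with probability at least $1-N^{-2}$. Then, with $C=C(\beta,A)$,
\[
\sup_I\Var(\#I)\leq C\log N,\qquad
\P\Big(\sup_I|\#I-\E\#I|>C\log N\Big)\leq2N^{-2}.
\]
\end{itemize}
\end{thm}

Both orders in (ii) are those of the $C\beta E$ \cite{Ki,CMN}. The hypothesis holds for every weight on an evenly spaced lattice with at most $N^A$ sites. For large $N$ it also holds for $e^{-\beta NV}d\theta$ with any H\"older continuous $V$ (Proposition \ref{app}).

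Next, we compare two independent copies of the ensemble. This shows that the tails of a linear statistic are asymptotically no heavier than those of its Gaussian limit in the $C\beta E$. Write $|f|_s^2=\sum_{k\in\Z}|k|^{2s}|\hat f(k)|^2$.

\begin{thm}\label{sharp}
Let $\{\theta_j\}$ and $\{\tau_j\}$ be independent samples of (\ref{ens}), with any $\beta$, $N$ and $\nu$. Let $f:\T\to\R$ be absolutely continuous and non-constant, with $f'\in L^2$. Put $\sigma^2(f)=\frac2\beta|f|_{1/2}^2$. Then
\begin{equation}\label{two}
\log\E\exp\Big(\sum_jf(\theta_j)-\sum_jf(\tau_j)\Big)\leq\sigma^2(f)+7|f|_1.
\end{equation}
Consequently, for every integer $n\geq1$ and every $s>0$,
\begin{equation}\label{tail}
\P\big(\bX_N(f)\geq s+7n|f|_1\big)\leq\exp\Big(-\frac{n}{n+1}\cdot\frac{s^2}{2\sigma^2(f)}\Big).
\end{equation}
\end{thm}

The quadratic term in (\ref{two}) cannot be lowered, because $\sigma^2(f)$ is the limiting variance in the $C\beta E$.

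A Central Limit Theorem does not hold for all weights. It already fails for smooth multi-cut potentials \cite{Sh}. However, the bounds above remove a restriction from the known results. Let
\begin{equation}\label{pot}
d\nu=e^{-\beta NV(\theta)+W(\theta)}d\theta,
\end{equation}
with $V$ continuous and $W$ bounded, both independent of $N$. The equilibrium measure $\mu_V$ minimizes $-\iint\log|e^{ix}-e^{iy}|\,d\mu\,d\mu+2\int Vd\mu$ over probability measures. Its potential $U(z)=\int\log|z-e^{iy}|\,d\mu_V(y)$ is continuous on $\C$. For some constant $\ell$ one has $U(e^{ix})\leq V(x)+\ell$ for all $x$, with equality on the support, and these conditions characterize $\mu_V$ \cite[Chapter I]{ST}. The \emph{contact set} is
\[
\Sigma=\{x\in\T:\ U(e^{ix})=V(x)+\ell\}.
\]

If $V\in C^2$, then $\mu_V$ has a continuous density $\rho$ in the interior of $\Sigma$ (see Section 6). The potential is \emph{critical} if $\rho$ has zeros there. For general $\beta$, critical potentials were treated by Bekerman, Lebl\'e and Serfaty \cite{BLS}. Their test functions have to satisfy linear constraints at every zero of $\rho$. We need no such constraints, and no assumption on the way $\rho$ vanishes.

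\begin{thm}\label{clt}
Let $\beta>0$, and let $\nu$ be given by (\ref{pot}) with $V,W\in C^2(\T)$. Assume that $\rho$ has finitely many zeros in the interior of $\Sigma$. Let $f,g\in W^{1,p}(\T)$, where $1<p<\infty$. Suppose that $g$ vanishes outside $\Sigma$ and that $f-\tilde g$ is constant on $\Sigma$. Then, as $N\to\infty$,
\[
\bX_N(f)\toD\mathcal N\Big(0,\frac2\beta|g|_{1/2}^2\Big).
\]
In particular, if $\Sigma=\T$, then $\bX_N(f)\toD\mathcal N(0,\sigma^2(f))$ for every $f\in W^{1,p}(\T)$.
\end{thm}

On the line, the equilibrium measure and the contact set are defined in the same way.

\begin{cor}\label{cltline}
Consider the $\beta$-ensemble on $\R$ with weight $e^{-\beta NQ(x)}dx$, where $Q\in C^2(\R)$ and $\liminf_{|x|\to\infty}Q(x)/\log|x|>1$. Assume that the contact set is $[-1,1]$ and that the equilibrium density has finitely many zeros in $(-1,1)$. Let $f\in W^{1,p}_{loc}(\R)$, $p>1$, be bounded, and write $f(\cos t)=\sum_{k\geq0}a_k\cos kt$. Then
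\[
\bX_N(f)\toD\mathcal N\Big(0,\frac1{2\beta}\sum_{k\geq1}ka_k^2\Big).
\]
\end{cor}

Finally, the global limit laws of \cite{ASS,AS} extend to these potentials. Let $\Xi_N=\sum_j\delta_{\theta_j}-\E\sum_j\delta_{\theta_j}$, and let $\Xi_N'$ be an independent copy.

\begin{cor}\label{pair}
Let $V$ and $W$ be as in Theorem \ref{clt}, with $\Sigma=\T$. Let $f$ be even, with $\hat f(k)=\mathcal O(|k|^{-2-\epsilon})$ for some $\epsilon>0$. Then
\begin{align*}
\iint f(x-y)\,d\Xi_N(x)\,d\Xi_N(y)&\toD\frac4\beta\sum_{k\geq1}k\hat f(k)|Z_k|^2,\\
\iint f(x-y)\,d\Xi_N(x)\,d\Xi'_N(y)&\toD\frac4\beta\sum_{k\geq1}k\hat f(k)\operatorname{Re}\big(Z_k\overline{Z_k'}\big),
\end{align*}
where $Z_k,Z_k'$ are independent standard complex Gaussian variables.
\end{cor}

The idea behind Theorem \ref{main} is as follows. The ordered particles can be lifted from the circle to the line in infinitely many ways, and passing to the next lift adds $2\pi$ to the sum of the positions. We can therefore keep this sum bounded just by choosing the lift. We make the choice at random, in such a way that the lifted particles are positively correlated. The sum of the positions then controls every Lipschitz statistic.

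Test functions are real unless stated otherwise. We write $\hat f(k)=\frac1{2\pi}\int_0^{2\pi}f(x)e^{-ikx}dx$, so that $\tilde f$ has Fourier coefficients $-i\operatorname{sgn}(k)\hat f(k)$. The constants $c,C$ may change from line to line. Section 2 contains the results that we quote. Theorem \ref{main}(i) is proved in Section 3. Part (ii), Corollary \ref{line} and Theorem \ref{count} are proved in Section 4, Theorem \ref{sharp} in Section 5, and the limit theorems in Section 6. The Appendix contains a priori estimates for the weights (\ref{pot}).

\section{Preliminary Material}

A random vector $x\in\R^N$ is \emph{associated} if $\Cov(F_1(x),F_2(x))\geq0$ for all square integrable $F_1,F_2$ that are nondecreasing in each coordinate. We denote the coordinatewise maximum and minimum by $\vee$ and $\wedge$.

\begin{prop}[Fortuin, Kasteleyn and Ginibre \cite{FKG}; see \cite{KR}]\label{fkg}
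Suppose that $x$ has a density $p$ with respect to a product of $\sigma$-finite measures on $\R$, and that $p(y\vee z)p(y\wedge z)\geq p(y)p(z)$ for all $y,z\in\R^N$. Then $x$ is associated.
\end{prop}

The next result is a discrete form of the Pr\'ekopa--Leindler inequality. Rounding is applied to each coordinate.

\begin{prop}[Klartag and Lehec \cite{KL}; Halikias, Klartag and Slomka \cite{HKS}]\label{kl}
Suppose that $F_1,F_2,F_3,F_4:\Z^M\to[0,\infty)$ satisfy
\[
F_1(h)F_2(h')\leq F_3\Big(\Big\lceil\frac{h+h'}2\Big\rceil\Big)F_4\Big(\Big\lfloor\frac{h+h'}2\Big\rfloor\Big)\qquad\text{for all }h,h'\in\Z^M.
\]
Then $(\sum F_1)(\sum F_2)\leq(\sum F_3)(\sum F_4)$.
\end{prop}

An \emph{atom} is a function $b$ on $\T$ that is supported on an arc $I$ and satisfies $\int b=0$ and $|b|\leq1/|I|$.

\begin{prop}[Coifman and Weiss \cite{CW}]\label{atoms}
Let $\varphi,\tilde\varphi\in L^1(\T)$ and $\int\varphi=0$. Then $\varphi=\sum_i\lambda_ib_i$, where the $b_i$ are atoms and $\sum_i|\lambda_i|\leq C(\|\varphi\|_{L^1}+\|\tilde\varphi\|_{L^1})$, with an absolute constant $C$.
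\end{prop}

We use two invariance properties of the class (\ref{ens}). The first is invariance under exponential tilts.

\begin{lemma}\label{tilt}
Let $f$ be bounded and measurable. If $\Var X_N(f)\leq v$ for every weight, then $\E e^{t\bX_N(f)}\leq e^{vt^2/2}$ for every weight and every $t\in\R$.
\end{lemma}

\begin{proof}
The function $\log\E e^{t\bX_N(f)}$ and its first derivative vanish at $t=0$. Its second derivative is the variance of $X_N(f)$ for the weight $e^{tf}\nu$.
\end{proof}

The second is M\"obius invariance. For $a\in\D$ and $x\in\R$ put
\begin{equation}\label{phi}
\phi_a(x)=x-2\arg(1-\bar ae^{ix}),\qquad\text{so that}\qquad e^{i\phi_a(x)}=\frac{e^{ix}-a}{1-\bar ae^{ix}}.
\end{equation}
Then $\phi_a'=P_a$, $\phi_a(x+2\pi)=\phi_a(x)+2\pi$, and
\[
|e^{i\phi_a(x)}-e^{i\phi_a(y)}|=\sqrt{P_a(x)P_a(y)}\,|e^{ix}-e^{iy}|.
\]
Hence the points $\phi_a(\theta_j)$ again form a $\beta$-ensemble. Its weight is the image of $P_a^{-\beta(N-1)/2}\nu$ under $\phi_a$.

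\section{Global Case}

The particles are almost surely distinct. A \emph{lift} of the configuration is a point of
\[
\mathcal A=\{x\in\R^N:\ x_1<x_2<\dots<x_N<x_1+2\pi\}
\]
whose coordinates, taken modulo $2\pi$, form the set $\{\theta_1,\dots,\theta_N\}$. The lifts of a configuration make up one orbit of the bijection
\[
(x_1,\dots,x_N)\mapsto(x_2,\dots,x_N,x_1+2\pi).
\]
This map increases $S(x)=x_1+\dots+x_N$ by $2\pi$.

\begin{lemma}\label{lift}
Let $G\sim\mathcal N(0,4/\beta)$ be independent of the particles, and let $x$ be the unique lift with $G-\pi<S(x)\leq G+\pi$. Then $x$ is associated, and $\E S(x)^2\leq c_\beta^2$.
\end{lemma}

\begin{proof}
The moment bound follows from $|S(x)|\leq|G|+\pi$.

Given the configuration, a particular lift $x$ is selected with probability $\chi(S(x))$, where $\chi(s)=\P(|G-s|\leq\pi)$. Extend $\nu$ periodically to $\R$. With respect to $\nu^{\otimes N}$, the selected lift has the density
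\[
p(x)=\mathrm{const}\cdot\1_{\mathcal A}(x)\,\chi(S(x))\prod_{j<k}\Big|\sin\frac{x_k-x_j}2\Big|^\beta.
\]
The function
\[
e^{\beta s^2/8}\chi(s)=\mathrm{const}\cdot\int_{-\pi}^{\pi}e^{\beta su/4-\beta u^2/8}\,du
\]
is log-convex, so $(\log\chi)''\geq-\beta/4$. Therefore, for $j\neq k$ and $x\in\mathcal A$,
\begin{equation}\label{mixed}
\partial_j\partial_k\log p(x)=\frac{\beta}{4\sin^2\frac{x_k-x_j}2}+(\log\chi)''(S(x))\geq0.
\end{equation}

We now check the hypothesis of Proposition \ref{fkg}. It is trivial unless $y,z\in\mathcal A$. The set $\mathcal A$ is convex and closed under $\vee$ and $\wedge$. So, with $w=y\wedge z$, it contains the parallelogram
\[
w+s(y-w)+t(z-w),\qquad0\leq s,t\leq1,
\]
whose vertices are $y\wedge z$, $y$, $z$ and $y\vee z$. The vectors $y-w$ and $z-w$ have nonnegative coordinates and disjoint supports. By (\ref{mixed}), $\partial_s\partial_t\log p\geq0$ on the parallelogram. Integration over $s$ and $t$ gives $p(y\vee z)p(y\wedge z)\geq p(y)p(z)$.
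\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
We may assume that $\|f'\|_\infty\leq1$. Extend $f$ periodically and put $F(x)=\sum_jf(x_j)$. For the lift of Lemma \ref{lift} we have $F(x)=X_N(f)$. Both $S+F$ and $S-F$ are nondecreasing in each coordinate, so
\[
0\leq\Cov(S+F,S-F)=\Var S-\Var F.
\]
Thus $\Var X_N(f)\leq c_\beta^2$. The exponential bound follows from Lemma \ref{tilt}.
\end{proof}

\begin{remark}
The same argument gives $\Var F\leq c_\beta^2$ for every symmetric function $F$ on $\T^N$ that is $1$-Lipschitz in each variable.
\end{remark}

\begin{remark}
The association of ordered eigenvalues on the line goes back to Dykstra and Hewett \cite{DH}; see also \cite{KR}. The comparison of variances through $S\pm F$ is due to Newman \cite{Ne}. On the line these facts reduce the problem to the variance of the trace, which they do not bound. The new step is the random choice of the lift. Lattice operations combined with integer shifts are also familiar from Aubry--Mather theory and from the theory of random surfaces \cite{She}.
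\end{remark}

\section{Mesoscopic and Local Cases}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
The function $f\circ\phi_a^{-1}$ has Lipschitz constant $\|f'/P_a\|_\infty$. The first claim is therefore part (i) for the ensemble $\{\phi_a(\theta_j)\}$.

Let $b$ be an atom on an arc $I$ with center $y$, and put $a=(1-|I|/2\pi)e^{iy}$. Then $P_a\geq c/|I|$ on $I$, so $|b|\leq CP_a$. A primitive of $b$ is a function on $\T$, and by the first claim its linear statistic has standard deviation at most $Cc_\beta$. Now apply Proposition \ref{atoms} to $f'$. The corresponding series of primitives converges uniformly to $f$, up to an additive constant. The triangle inequality gives the variance bound, and Lemma \ref{tilt} gives the exponential bound.
\end{proof}

By the M.~Riesz theorem, conjugation is bounded on $L^p$ for $1<p<\infty$. Hence, for all $N$ and $\nu$,
\begin{equation}\label{Wp}
\Var X_N(f)+\Var X_N(\tilde f)\leq C_p\,c_\beta^2\,\|f'\|_{L^p}^2.
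\end{equation}

\begin{proof}[Proof of Corollary \ref{line}]
Substitute $x=E+\eta\tan(\theta/2)$, where $|\theta|<\pi$. Then
\[
|x-x'|=\frac{\eta\,|e^{i\theta}-e^{i\theta'}|}{2\cos(\theta/2)\cos(\theta'/2)},\qquad
\frac{2\eta}{x-z}=\sin\theta+i(1+\cos\theta).
\]
By the first identity the angles form an ensemble (\ref{ens}), and its weight is finite by the moment assumption. By the second identity,
\[
2N\eta\,(m_N(z)-\E m_N(z))=\bX_N(\sin)+i\bX_N(\cos).
\]
By (\ref{mainbound}), each of the two statistics has modulus at least $\sqrt2\,t$ with probability at most $2e^{-t^2/c_\beta^2}$.
\end{proof}

To count particles, we have to add the contributions of many scales. The triangle inequality would give a variance equal to the square of the number of scales. Association gives the first power. Let $d$ be the hyperbolic distance in $\D$, normalized by $d(0,a)=\log\frac{1+|a|}{1-|a|}$.

\begin{lemma}\label{scales}
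For every weight and all $a,b\in\D$,
\[
\Var X_N(\phi_a-\phi_b)\leq72\,c_\beta^2\max(1,d(a,b)).
\]
\end{lemma}

\begin{proof}
Let $u_k$ be the supremum of the standard deviations of $X_N(\phi_a-\phi_b)$ over pairs with $d(a,b)\leq2^k$. If $d(a,b)\leq1$, Harnack's inequality gives $|P_a-P_b|\leq2P_b$. So $u_0\leq2c_\beta$ by Theorem \ref{main}(ii).

Let $d(a,b)\leq2^{k+1}$, and let $o$ be the hyperbolic midpoint of $a$ and $b$. Apply Lemma \ref{lift} to the ensemble $\{\phi_o(\theta_j)\}$, and map the result back by the increasing function $\phi_o^{-1}$. We obtain an associated lift $x$ of the original configuration. Write $S_w=\sum_j\phi_w(x_j)$ for $w\in\D$. Then
\[
\Var S_o\leq c_\beta^2,\qquad\Cov(S_a,S_b)\geq0,\qquad S_w-S_{w'}=X_N(\phi_w-\phi_{w'}).
\]
Since $S_a=(S_a-S_o)+S_o$, and likewise for $b$,
\[
\Var(S_a-S_b)\leq\Var S_a+\Var S_b\leq2(u_k+c_\beta)^2.
\]
Thus $u_{k+1}\leq\sqrt2\,(u_k+c_\beta)$. It follows that $2^{-k/2}u_k\leq u_0+c_\beta\sum_{j\geq0}2^{-j/2}\leq6c_\beta$. Take the smallest $k\geq0$ with $d(a,b)\leq2^k$.
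\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
Let $I=[y,y']$, $a=(1-\eta)e^{iy}$ and $b=(1-\eta)e^{iy'}$. Then $f_{I,\eta}'=(P_a-P_b)/2\pi$, so $f_{I,\eta}$ differs from $(\phi_a-\phi_b)/2\pi$ by a constant. Moreover,
\[
\sinh\frac{d(a,b)}2=\frac{|a-b|}{1-|a|^2}\leq\frac{|I|}{\eta}.
\]
Part (i) follows from Lemma \ref{scales}.

For (ii), take $\eta=N^{-A-1}$ and put $R_I=\#I-X_N(f_{I,\eta})$. We have
\[
|\1_I(x)-f_{I,\eta}(x)|\leq\min\Big(1,\frac{C\eta}{\dist(x,\{y,y'\})}\Big).
\]
Suppose that the particles are $N^{-A}$-separated. Then at most two of them are closer than $N^{-A}/2$ to $\{y,y'\}$, and hence $\sup_I|R_I|\leq C$. In all cases $|R_I|\leq N$. So $\E R_I^2\leq C$, and the variance bound follows from (i).

By (i) and Lemma \ref{tilt},
\[
\P\big(|\bX_N(f_{I,\eta})|>K\log N\big)\leq2N^{-cK^2},\qquad c=c(\beta,A)>0.
\]
As a function of each endpoint of $I$, the statistic $X_N(f_{I,\eta})$ is Lipschitz with constant $N/\eta$. Up to a bounded error, it is therefore enough to consider $\mathcal O(N^2/\eta^2)$ arcs. A union bound with large $K$, together with the bound on $R_I$, completes the proof.
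\end{proof}

\section{Two Independent Copies}

We deduce concentration from a Pr\'ekopa--Leindler inequality, as in the argument of Maurey \cite{Ma}. Averaging the positions of two configurations would require some convexity of the weight. We average their counting functions instead. This amounts to superimposing the configurations and taking every other point, an operation known from the classical ensembles \cite{FR}, and it leaves the contribution of the weight unchanged.

The left side of (\ref{two}) is continuous under weak convergence of $\nu$. We may thus assume that $\nu$ is supported on finitely many points $0\leq t_1<\dots<t_M<2\pi$. A configuration is then a set $Y$ of $N$ of these points. Its probability $p(Y)$ is proportional to $\Delta(Y)^\beta\prod_{y\in Y}\nu(\{y\})$, where
\[
\Delta(Y)=\prod_{y,y'\in Y,\ y<y'}\sin\frac{y'-y}2.
\]
Let $h_Y(x)=\#(Y\cap[0,x])$ for $0\leq x<2\pi$. We identify $Y$ with the vector $(h_Y(t_m))_{m\leq M}\in\Z^M$.

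Given configurations $Y$ and $Z$, list their $2N$ points in increasing order, with multiplicity. Let $Y'$ consist of the odd-numbered points and $Z'$ of the even-numbered points. A point of $Y\cap Z$ belongs to both. Thus $Y'$ and $Z'$ are configurations with the same union and intersection as $Y$ and $Z$, and
\[
h_{Y'}=\Big\lceil\frac{h_Y+h_Z}2\Big\rceil,\qquad h_{Z'}=\Big\lfloor\frac{h_Y+h_Z}2\Big\rfloor.
\]
We regard $H=h_Y-h_Z$ as a function on $\T$. Put $q(n)=n^2$ for even $n$ and $q(n)=n^2-1$ for odd $n$, and define
\[
\mathcal E(H)=\iint_{\T^2}\frac{q(H(x)-H(y))}{|e^{ix}-e^{iy}|^2}\,dx\,dy.
\]

\begin{lemma}\label{gain}
We have $p(Y)p(Z)=e^{-\beta\mathcal E(H)/8}\,p(Y')p(Z')$.
\end{lemma}

\begin{proof}
The factors coming from $\nu$ agree. Let $z_1,z_2,\dots$ be the points of the symmetric difference of $Y$ and $Z$. Let $\sigma_i=\pm1$ be the jump of $H$ at $z_i$, and let $d_{ij}\in[0,\pi]$ be the distance between $z_i$ and $z_j$. The quantity $(1+\sigma_i\sigma_j)/2$ indicates whether $z_i$ and $z_j$ lie in the same configuration. Hence
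\begin{equation}\label{spin}
\log\big(\Delta(Y)\Delta(Z)\big)=\frac14\sum_{i\neq j}\sigma_i\sigma_j\log\sin\frac{d_{ij}}2+C_1,
\end{equation}
where $C_1$ depends only on $Y\cup Z$ and $Y\cap Z$.

For $0<s\leq\pi$ and $0<r\leq\pi$ we have
\[
\int_\T(H(y+s)-H(y))^2dy=\sum_{i,j}\sigma_i\sigma_j(s-d_{ij})_+,\qquad
\int_0^\pi\frac{(s-r)_+}{4\sin^2(s/2)}\,ds=-\log\sin\frac r2.
\]
So, if $\delta$ is smaller than all $d_{ij}$ with $i\neq j$,
\begin{equation}\label{douglas}
\iint_{\dist(x,y)\geq\delta}\frac{(H(x)-H(y))^2}{|e^{ix}-e^{iy}|^2}\,dx\,dy=-2\sum_{i\neq j}\sigma_i\sigma_j\log\sin\frac{d_{ij}}2+C_2,
\end{equation}
where $C_2$ depends only on $\delta$ and the number of jumps.

Formulas (\ref{spin}) and (\ref{douglas}) hold with the same constants for $Y'$, $Z'$ and $H_0=h_{Y'}-h_{Z'}$. The function $H_0$ is the indicator of the set where $H$ is odd, so
\[
(H(x)-H(y))^2-(H_0(x)-H_0(y))^2=q(H(x)-H(y)).
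\]
Subtracting the formulas for the two pairs and letting $\delta\to0$ proves the lemma.
\end{proof}

\begin{lemma}\label{dual}
We have
\[
\sum_{y\in Y}f(y)-\sum_{z\in Z}f(z)-\frac\beta8\mathcal E(H)\leq\sigma^2(f)+7|f|_1.
\]
\end{lemma}

\begin{proof}
Put $D=|f|_1$. The difference of the two sums equals
\begin{equation}\label{parts}
-\int_\T f'H\,dx\leq2\pi\sum_{k\neq0}|k||\hat f(k)||\hat H(k)|.
\end{equation}

Suppose first that $D\geq\beta$. Let $\epsilon=\beta/D\leq1$ and $r=e^{-\epsilon}$. Since $q\geq0$, we may replace the kernel in $\mathcal E(H)$ by the smaller kernel
\[
\frac{r}{(1-r)^2+r|e^{ix}-e^{iy}|^2}=\frac{P_r(x-y)}{2\sinh\epsilon}.
\]
Using $q(n)\geq n^2-1$ and Parseval's identity, we get
\[
\mathcal E(H)\geq4\pi^2\sum_{k\neq0}m_k|\hat H(k)|^2-\frac{2\pi^2}\epsilon,\qquad m_k=\frac{1-e^{-\epsilon|k|}}{\sinh\epsilon}.
\]
The inequalities $(1-e^{-t})^{-1}\leq1+1/t$ and $\sinh\epsilon\leq\epsilon(1+\epsilon/5)$ give $1/m_k\leq1/|k|+2\epsilon$. We use (\ref{parts}) and maximize over each $|\hat H(k)|$. The expression in the lemma is then at most
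\[
\frac2\beta\sum_{k\neq0}\frac{k^2|\hat f(k)|^2}{m_k}+\frac{\beta\pi^2}{4\epsilon}
\leq\sigma^2(f)+\frac{4\epsilon D^2}\beta+\frac{\beta\pi^2}{4\epsilon}\leq\sigma^2(f)+7D.
\]

Now suppose that $D<\beta$, and put $u^2=\sum_{k\neq0}|\hat H(k)|^2$. Replacing the kernel by $1/4$ gives $\mathcal E(H)\geq2\pi^2u^2-\pi^2$. Also $\beta\mathcal E(H)\geq D\mathcal E(H)$. So the expression is at most
\[
D\Big(2\pi u-\frac{\pi^2u^2}4+\frac{\pi^2}8\Big)\leq7D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $K(f)=\sigma^2(f)+7|f|_1$. On vectors that represent configurations, put
\[
F_1=e^{X_N(f)}p,\qquad F_2=e^{-X_N(f)}p,\qquad F_3=F_4=e^{K(f)/2}p.
\]
Let all four functions vanish on the rest of $\Z^M$. By Lemmas \ref{gain} and \ref{dual} they satisfy the hypothesis of Proposition \ref{kl}, which gives (\ref{two}).

For (\ref{tail}), fix $t>0$ and put $\lambda_j=\log\E\exp(jt\bX_N(f)/n)$. Apply (\ref{two}) to the function $tf/n$ and the weight $e^{jtf/n}\nu$. This gives
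\[
\lambda_{j+1}-2\lambda_j+\lambda_{j-1}\leq K(tf/n).
\]
We have $\lambda_0=0$, and $\lambda_{-1}\geq0$ by Jensen's inequality. Summing twice, we obtain
\[
\log\E e^{t\bX_N(f)}=\lambda_n\leq\frac{n(n+1)}2K(tf/n)\leq\frac{n+1}{2n}\,t^2\sigma^2(f)+7nt|f|_1.
\]
Chebyshev's inequality with the optimal $t$ gives (\ref{tail}).
\end{proof}

\section{Central Limit Theorem}

Throughout this section, $\nu$ satisfies the assumptions of Theorem \ref{clt}. We write $U(x)$ for $U(e^{ix})$.

We first record the regularity of the density. A comparison of Fourier coefficients shows that $\mu_V=\frac1{2\pi}-\frac1\pi\tilde U'$ as distributions. Let $\psi$ be a smooth function with compact support in the interior of $\Sigma$. Then $\psi U=\psi(V+\ell)$ is $C^2$, so its conjugate belongs to $W^{2,p}$ for all $p<\infty$. The conjugate of $(1-\psi)U$ is smooth on any open set where $\psi=1$. Hence, in the interior of $\Sigma$, the measure $\mu_V$ has a density $\rho\in W^{1,p}_{loc}$, and
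\begin{equation}\label{EL}
V'(x)=\mathrm{p.v.}\int\frac12\cot\frac{x-y}2\,d\mu_V(y).
\end{equation}
Let $\Omega$ be the open set of interior points of $\Sigma$ at which $\rho>0$.

In Lemma \ref{loop} we treat the test functions that can be reached by a change of variables supported in $\Omega$. This step is Johansson's loop equation argument \cite{J2}, in the form used in \cite{LLW}. In Lemma \ref{bump} we show that the zeros of $\rho$ can be removed at a negligible cost.

\begin{lemma}\label{loop}
Let $\xi\in C_c^\infty(\Omega)$ and $g=-\pi\xi\rho$. Then $\bX_N(\tilde g)\toD\mathcal N(0,\frac2\beta|g|_{1/2}^2)$.
\end{lemma}

\begin{proof}
The function $K(x,y)=\frac12(\xi(x)-\xi(y))\cot\frac{x-y}2$ is smooth on $\T^2$, with $K(x,x)=\xi'(x)$. By (\ref{EL}),
\[
f(x):=\int K(x,y)\,d\mu_V(y)-V'(x)\xi(x)=\tilde g(x)\qquad\text{for all }x\in\T.
\]
In particular $f\in C^1$. Let $p$ be the density of (\ref{ens}) with respect to the Lebesgue measure, and put
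\begin{align*}
A_N&=\sum_j\big(\xi'(\theta_j)+\xi(\theta_j)\partial_j\log p\big)\\
&=\frac\beta2\sum_{j,k}K(\theta_j,\theta_k)-\beta NX_N(V'\xi)+X_N\Big(\Big(1-\frac\beta2\Big)\xi'+W'\xi\Big).
\end{align*}
Since $p\in W^{1,1}(\T^N)$, integration by parts gives
\begin{equation}\label{ibp}
\E\big[A_Ne^{it\bX_N(f)}\big]=-it\,\E\big[X_N(\xi f')e^{it\bX_N(f)}\big].
\end{equation}
In particular $\E A_N=0$.

Let $\mu_N=\frac1N\E\sum_j\delta_{\theta_j}$. By Proposition \ref{app}, the empirical measure converges weakly in probability to $\mu_V$. Hence $e_N=\int K(\cdot,y)\,d(\mu_N-\mu_V)(y)$ tends to zero in $C^1$. Substituting $\sum_j\delta_{\theta_j}=N\mu_N+\Xi_N$, we get
\begin{align*}
A_N={}&\beta N\bX_N(f)+\beta N\bX_N(e_N)+\frac\beta2\iint K\,d\Xi_N\,d\Xi_N\\
&+\bX_N\Big(\Big(1-\frac\beta2\Big)\xi'+W'\xi\Big)+\mathrm{const}.
\end{align*}
By Theorem \ref{main}, the second term is $o(N)$ in $L^1$ and the fourth is $\mathcal O(1)$. The third term is also $\mathcal O(1)$ in $L^1$. To see this, expand $K$ in a Fourier series and use $\E|\bX_N(e^{ik\cdot})|^2\leq2c_\beta^2k^2$. The constant is $\mathcal O(1)$, because $\E A_N=0$. Therefore
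\[
\E\Big|\frac{A_N}{\beta N}-\bX_N(f)\Big|\to0.
\]

By (\ref{ibp}), the characteristic function $\Psi_N$ of $\bX_N(f)$ satisfies $\Psi_N'(t)=-vt\Psi_N(t)+o(1)$, locally uniformly in $t$. Here
\[
v=-\frac1\beta\int\xi f'\,d\mu_V=\frac1{\pi\beta}\int_\T g\,\tilde g'\,dx=\frac2\beta|g|_{1/2}^2.
\]
It follows that $\Psi_N(t)\to e^{-vt^2/2}$.
\end{proof}

Define the seminorm
\[
\|g\|_*=|g|_{1/2}+\sup_N\big(\Var X_N(\tilde g)\big)^{1/2}.
\]
By (\ref{Wp}) and the Sobolev embedding, $\|g\|_*\leq C\|g'\|_{L^p}$.

\begin{lemma}\label{bump}
Let $J$ be an open arc and $y\in J$. There are $b_n\in C_c^\infty(J)$ with $b_n(y)=1$ and $\|b_n\|_*\to0$.
\end{lemma}

\begin{proof}
Let $a=(1-e^{-n})e^{iy}$ and $l_n(x)=-\log|1-\bar ae^{ix}|$. Then $l_n(y)=n$ and $|l_n|_{1/2}^2=-\frac12\log(1-|a|^2)\leq n/2$. By (\ref{phi}), $\tilde l_n=(\phi_a-\phi_0)/2$. Since $d(0,a)\leq n+1$, Lemma \ref{scales} gives $\|l_n\|_*\leq C\sqrt n$.

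Choose $\psi\in C_c^\infty(J)$ equal to one near $y$. The functions $(1-\psi)l_n$ are bounded in $C^1$. So $b_n=\psi l_n/n$ satisfies $\|b_n\|_*\leq C/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Let $\mathcal G$ be the set of $g\in W^{1,p}(\T)$ for which $\bX_N(\tilde g)\toD\mathcal N(0,\frac2\beta|g|_{1/2}^2)$. If $g_n\in\mathcal G$, $g\in W^{1,p}$ and $\|g_n-g\|_*\to0$, then $g\in\mathcal G$. In particular, $\mathcal G$ is closed in $W^{1,p}$.

Suppose that $g$ has compact support in $\Omega$. Then $g/\rho\in W^{1,p}$, and we can approximate it by smooth functions supported in a fixed compact subset of $\Omega$. So $g\in\mathcal G$ by Lemma \ref{loop}.

Suppose that $g$ vanishes outside $\Omega$. The functions $\operatorname{sgn}(g)(|g|-\delta)_+$ have compact support in $\Omega$ and converge to $g$ in $W^{1,p}$ as $\delta\to0$. So again $g\in\mathcal G$.

Now suppose only that $g$ vanishes outside $\Sigma$. By continuity it vanishes on the boundary of $\Sigma$. Let $y_1,\dots,y_m$ be the interior zeros of $\rho$. Choose disjoint open arcs around them inside $\Sigma$, and let $b_n^{(i)}$ be given by Lemma \ref{bump}. The functions $g-\sum_ig(y_i)b_n^{(i)}$ vanish outside $\Omega$ and converge to $g$ in $\|\cdot\|_*$. Thus $g\in\mathcal G$.

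It remains to show that $\Var X_N(f_0)\to0$ for every $f_0\in W^{1,p}$ that vanishes on $\Sigma$. By (\ref{Wp}) and the truncation used above, we may assume that $f_0$ vanishes in a neighborhood of $\Sigma$. By Proposition \ref{app}, for large $N$ we then have $X_N(f_0)=0$ with probability at least $1-N^{-3}$. So $\E X_N(f_0)^2\leq\|f_0\|_\infty^2/N$.

If $\Sigma=\T$, we can take $g=-\tilde f$ for any $f\in W^{1,p}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cltline}]
We may assume that $p<2$. The substitution $x=\tan(\theta/2)$ gives the weight (\ref{pot}) with
\[
V=Q-\tfrac12\log(1+x^2),\qquad W=\big(1-\tfrac\beta2\big)\log(1+x^2).
\]
It maps the equilibrium measure and the contact set of $Q$ to those of $V$. Modify $V$, $W$ and $f$ outside the image of $[-2,2]$ so that $V,W\in C^2(\T)$ and $f\in W^{1,p}(\T)$, keeping $V+\ell>U$ there. The equilibrium measure and the contact set do not change.

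Conditioned on all particles lying in $[-2,2]$, the original and the modified ensembles coincide. This event has probability $1-\mathcal O(N^{-3})$ in both. For the modified ensemble this is Proposition \ref{app}. For the original one, the probability of a particle outside a neighborhood of the contact set is exponentially small \cite[Proposition 2.1]{BG}. As $f$ is bounded, it suffices to treat the modified ensemble.

Suppose first that $f$ is a polynomial on $[-1,1]$. The function $w=x-\sqrt{x^2-1}$ maps the upper half-plane conformally onto a half-disc. Put $F=\sum_ka_kw^k$. Then $\operatorname{Re}F=f$ on $[-1,1]$, and $\operatorname{Im}F=0$ on the rest of $\R$. Transferred to $\T$, the function $g=-\operatorname{Im}F$ lies in $W^{1,p}$, and $\tilde g=\operatorname{Re}F+\mathrm{const}$. So Theorem \ref{clt} applies. By the conformal invariance of the Dirichlet integral,
\[
|g|_{1/2}^2=\frac1{2\pi}\int_{\text{half-disc}}\Big|\sum_kka_kw^{k-1}\Big|^2d^2w=\frac14\sum_kka_k^2.
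\]

A general $f$ is a limit in $W^{1,p}(\T)$ of functions that are polynomial on $[-1,1]$. For such functions, (\ref{Wp}) and Fatou's lemma give $\sum_kka_k^2\leq C\|f'\|_{L^p}^2$. Hence the limiting variances converge along the approximation, and (\ref{Wp}) extends the conclusion to $f$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{pair}]
Let $T_k=\int e^{ikx}d\Xi_N$, and define $T_k'$ in the same way from $\Xi_N'$. The two statistics are
\[
2\sum_{k\geq1}\hat f(k)|T_k|^2\qquad\text{and}\qquad2\sum_{k\geq1}\hat f(k)\operatorname{Re}\big(T_k\overline{T_k'}\big).
\]
By Theorem \ref{clt}, any finite collection of the $T_k$ converges jointly to the variables $\sqrt{2k/\beta}\,Z_k$. It remains to bound the tails of the series.

For $|a|=r$ we have $e^{i\phi_a(x)}=-a+(1-r^2)\sum_{k\geq1}\bar a^{k-1}e^{ikx}$. The derivative of this function has modulus $P_a$. Apply Theorem \ref{main}(ii) to its real and imaginary parts, and average over $\arg a$. We obtain
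\[
(1-r^2)^2\sum_{k\geq1}r^{2k-2}\,\E|T_k|^2\leq2c_\beta^2.
\]
With $r^2=1-1/L$ this gives
\begin{equation}\label{jm}
\sum_{k=1}^L\E|T_k|^2\leq6c_\beta^2L^2.
\end{equation}
Summing over dyadic blocks, we see that the terms with $k>L$ contribute $\mathcal O(L^{-\epsilon})$ in $L^1$ to either series, uniformly in $N$.
\end{proof}

\begin{remark}
The bound (\ref{jm}) holds for every weight and every $L$. It is an averaged form of the estimate $\E|T_k|^2\leq C_\beta k$, $k\leq N/3$, which \cite{AS} takes from \cite{JM} in the case of the $C\beta E$.
\end{remark}

\section{Appendix}

Here we prove the estimates for the weights (\ref{pot}) that were quoted above. They also compare the ensemble with its equilibrium measure, up to a logarithmic error. The argument does not use the previous sections. It adapts the maximum principle method for Fekete points (see \cite{Bl,ST}), and the estimate on the conditional density is similar to Ameur's for the planar gas \cite{Am}.

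\begin{prop}\label{app}
Let $\nu$ be given by (\ref{pot}), with $V$ H\"older continuous and $W$ bounded. Put $\Phi(z)=\prod_j(z-e^{i\theta_j})$. There are constants $A,C$ and a sequence $\epsilon_N\to0$ such that, for large $N$, the following hold with probability at least $1-N^{-3}$:
\begin{itemize}
\item[(a)] all distances between particles are at least $N^{-A}$;
\item[(b)] $\big|\log|\Phi(z)|-NU(z)\big|\leq C\log N$ for $|z|\leq1-1/N$;
\item[(c)] every particle lies within $\epsilon_N$ of $\Sigma$.
\end{itemize}
In particular, the empirical measure converges weakly in probability to $\mu_V$.
\end{prop}

\begin{proof}
Let $u(z)=\int\log|z-e^{iy}|\,d\lambda(y)$, where $\lambda$ is a positive measure of mass at most $N$. In $\D$ the function $u$ is the Poisson integral of its boundary values, and $u(z)=u(1/\bar z)+\lambda(\T)\log|z|$. The Poisson integral of $V$ is H\"older continuous on $\overline\D$. Put $\eta=N^{-A_0}$ with $A_0$ large. Then, for any real $\kappa$,
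\begin{equation}\label{ext}
u\leq NV+\kappa\text{ on }\T\quad\Longrightarrow\quad u(z)\leq NV(x)+\kappa+1\text{ for }|z-e^{ix}|\leq\eta.
\end{equation}

Define
\[
\Phi_j(z)=\frac{\Phi(z)}{z-e^{i\theta_j}},\qquad w_j(x)=|\Phi_j(e^{ix})|e^{-NV(x)},\qquad M_j=\max_\T w_j.
\]
Let the maximum be attained at $x_0$. By (\ref{ext}), $|\Phi_j|\leq e|\Phi_j(e^{ix_0})|$ in the disc of radius $\eta$ about $e^{ix_0}$. By Cauchy's estimate, $w_j\geq M_j/4$ on an arc of length $c\eta$. Given the other particles, the density of $\theta_j$ is proportional to $e^Ww_j^\beta$. It is therefore at most $N^{A_0+1}(w_j/M_j)^\beta$. Take $A\geq A_0$ large. Then, with probability at least $1-N^{-3}$, we have (a) and
\begin{equation}\label{fekete}
w_j(\theta_j)\geq N^{-A}M_j\qquad\text{for all }j.
\end{equation}
We work on this event.

Let $m=\max_\T\big(\log|\Phi|-N(V+\ell)\big)$. The function $\log|\Phi|-NU$ is subharmonic on the Riemann sphere outside the support of $\mu_V$. It is at most $m$ on the support, and it vanishes at infinity. By the maximum principle,
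\begin{equation}\label{upper}
\log|\Phi|\leq NU+m\ \text{ on }\C,\qquad m\geq0.
\end{equation}

Since $|\Phi|\leq2|\Phi_j|$ on the unit circle, $M_j\geq\frac12e^{m+N\ell}$. Let $|z-e^{i\theta_j}|=N^{-A-2}$. By (a), $|\Phi_j(z)|\geq\frac12|\Phi_j(e^{i\theta_j})|$. So (\ref{fekete}) gives
\begin{equation}\label{lower}
\log|\Phi(z)|\geq m+N(V(\theta_j)+\ell)-C\log N.
\end{equation}
By (\ref{ext}) applied to $NU$, the right side is at least $m+NU(z)-C\log N$. The function $NU-\log|\Phi|$ is subharmonic on the sphere outside these $N$ small circles, so it is at most $C\log N-m$ there. At infinity this gives $m\leq C\log N$. Together with (\ref{upper}), we obtain (b).

For $z$ as in (\ref{lower}), the bound (\ref{upper}) gives $V(\theta_j)+\ell-U(z)\leq C\log N/N$. The function $U$ is continuous, and $V+\ell-U>0$ on $\T\setminus\Sigma$. This proves (c).

Finally, (b) on the circle $|z|=1/2$ shows that every Fourier coefficient of the empirical measure converges in probability to that of $\mu_V$.
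\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} A. Aguirre and A. Soshnikov, \emph{Central limit theorem for $C\beta E$ pair dependent statistics in mesoscopic regime}, arXiv:2109.13339.

\bibitem{ASS} A. Aguirre, A. Soshnikov and J. Sumpter, \emph{Pair dependent linear statistics for circular beta ensemble}, arXiv:1912.07110.

\bibitem{Am} Y. Ameur, \emph{A localization theorem for the planar Coulomb gas in an external field}, Electron. J. Probab. 26 (2021).

\bibitem{BLS} F. Bekerman, T. Lebl\'e and S. Serfaty, \emph{CLT for fluctuations of $\beta$-ensembles with general potential}, Electron. J. Probab. 23 (2018).

\bibitem{Bl} H.-P. Blatt, \emph{On the distribution of simple zeros of polynomials}, J. Approx. Theory 69 (1992).

\bibitem{BG} G. Borot and A. Guionnet, \emph{Asymptotic expansion of $\beta$ matrix models in the one-cut regime}, Comm. Math. Phys. 317 (2013).

\bibitem{BEY} P. Bourgade, L. Erd\H{o}s and H.-T. Yau, \emph{Bulk universality of general $\beta$-ensembles with non-convex potential}, J. Math. Phys. 53 (2012).

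\bibitem{BMP} P. Bourgade, K. Mody and M. Pain, \emph{Optimal local law and central limit theorem for $\beta$-ensembles}, Comm. Math. Phys. 390 (2022).

\bibitem{BD} J. Breuer and M. Duits, \emph{Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients}, J. Amer. Math. Soc. 30 (2017).

\bibitem{CMN} R. Chhaibi, T. Madaule and J. Najnudel, \emph{On the maximum of the $C\beta E$ field}, Duke Math. J. 167 (2018).

\bibitem{CW} R. Coifman and G. Weiss, \emph{Extensions of Hardy spaces and their use in analysis}, Bull. Amer. Math. Soc. 83 (1977).

\bibitem{DMP} C. Dworaczek Guera, R. Memin and M. Pain, \emph{CLT for $\beta$-ensembles with Freud weights, application to the KLS conjecture in Schatten balls}, arXiv:2511.05386.

\bibitem{DH} R. Dykstra and J. Hewett, \emph{Positive dependence of the roots of a Wishart matrix}, Ann. Statist. 6 (1978).

\bibitem{FR} P. Forrester and E. Rains, \emph{Interrelationships between orthogonal, unitary and symplectic matrix ensembles}, in Random Matrix Models and Their Applications, MSRI Publ. 40 (2001).

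\bibitem{FKG} C. Fortuin, P. Kasteleyn and J. Ginibre, \emph{Correlation inequalities on some partially ordered sets}, Comm. Math. Phys. 22 (1971).

\bibitem{HKS} D. Halikias, B. Klartag and B. Slomka, \emph{Discrete variants of Brunn--Minkowski type inequalities}, Ann. Fac. Sci. Toulouse Math. 30 (2021).

\bibitem{JM} T. Jiang and S. Matsumoto, \emph{Moments of traces of circular beta-ensembles}, Ann. Probab. 43 (2015).

\bibitem{J1} K. Johansson, \emph{On Szeg\H{o}'s asymptotic formula for Toeplitz determinants and generalizations}, Bull. Sci. Math. 112 (1988).

\bibitem{J2} K. Johansson, \emph{On fluctuations of eigenvalues of random Hermitian matrices}, Duke Math. J. 91 (1998).

\bibitem{KR} S. Karlin and Y. Rinott, \emph{Classes of orderings of measures and related correlation inequalities I}, J. Multivariate Anal. 10 (1980).

\bibitem{Ki} R. Killip, \emph{Gaussian fluctuations for $\beta$ ensembles}, Int. Math. Res. Not. (2008).

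\bibitem{KL} B. Klartag and J. Lehec, \emph{Poisson processes and a log-concave Bernstein theorem}, Studia Math. 247 (2019).

\bibitem{La} G. Lambert, \emph{Mesoscopic central limit theorem for the circular $\beta$-ensembles and applications}, Electron. J. Probab. 26 (2021).

\bibitem{LLW} G. Lambert, M. Ledoux and C. Webb, \emph{Quantitative normal approximation of linear statistics of $\beta$-ensembles}, Ann. Probab. 47 (2019).

\bibitem{MM} M. Ma\"{\i}da and \'E. Maurel-Segala, \emph{Free transport-entropy inequalities for non-convex potentials and application to concentration for random matrices}, Probab. Theory Related Fields 159 (2014).

\bibitem{Ma} B. Maurey, \emph{Some deviation inequalities}, Geom. Funct. Anal. 1 (1991).

\bibitem{Ne} C. Newman, \emph{Normal fluctuations and the FKG inequalities}, Comm. Math. Phys. 74 (1980).

\bibitem{PS} L. Pastur and M. Shcherbina, \emph{Eigenvalue Distribution of Large Random Matrices}, Amer. Math. Soc., 2011.

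\bibitem{Pe} L. Peilen, \emph{Local laws and a mesoscopic CLT for $\beta$-ensembles}, arXiv:2208.14940.

\bibitem{ST} E. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{Sh} M. Shcherbina, \emph{Fluctuations of linear eigenvalue statistics of $\beta$ matrix models in the multi-cut regime}, J. Stat. Phys. 151 (2013).

\bibitem{She} S. Sheffield, \emph{Random surfaces}, Ast\'erisque 304 (2005).

\bibitem{Zh} A. Zhang, \emph{Almost-optimal CLT for $G\beta E$ via Lorentzian polynomials}, arXiv:2610.24211.

\end{thebibliography}

\end{document}
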